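\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\bX}{\mathbf X}
\newcommand{\fm}{\mathfrak m}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\geovsig}{\mathbf{gVSig}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\GL}{\mathrm{GL}}

\title{The Dimension of the Geometric Volterra Signature}
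\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we ask how many components of the geometric Volterra signature of [Ali, Feng \& Tindel, arXiv:2611.31967] are independent once the kernel is fixed. A path in $\RR^d$ has $d^n n!$ components of degree $n$. For an analytic kernel $k$ of infinite rank, we show that all of them are linearly independent. For a kernel of finite rank $R$, we prove that they span a space of dimension $(d\,\mu(k)+o(1))^n$, and we determine $\mu(k)$ by a variational formula. The number $\mu(k)$ is algebraic and satisfies the sharp bounds $R^R/(R-1)^{R-1}\le\mu(k)\le(R+1)^{R+1}/R^{R-1}$. For a sum of exponentials it depends on the arithmetic of the rates and not on the amplitudes. We also obtain the growth rate of the number of algebraically independent components, and lower bounds for every reduction to a classical signature.
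\end{abstract}
\maketitle

\section{Introduction}

A signature model is a linear regression on iterated integrals, so its size is the dimension of the space that those integrals span. For the classical signature of a path in $\RR^d$, the $d^n$ components of degree $n$ are linearly independent \cite{Chen}. Systems with memory call for integrals weighted by a kernel $k(t,s)$. These were introduced by Harang and Tindel \cite{HT}, indexed by trees by Bruned and Katsetsiadis \cite{BK}, and developed as features by Hager, Harang, Pelizzari and Tindel \cite{HHPT}.

Starting from the expansions of Feng and Zhang \cite{FZ}, Ali, Feng and Tindel \cite{AFT} separated the tree that places the kernel factors from the tree that orders the integration times. Their \emph{geometric Volterra signature} has components
\begin{equation}\label{eq:sig}
\langle\geovsig(\bX)^\tau_{0T},(\sigma,w)\rangle
=\int_{0<r_1<\dots<r_n<T}\ \prod_{j=1}^n k(r_{\sigma(j)},r_j)\,d\bX^{w_1}_{r_1}\cdots d\bX^{w_n}_{r_n},
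\end{equation}
where $w$ is a word, $r_{n+1}=\tau$, and $\sigma(j)\in\{j+1,\dots,n+1\}$ is the parent of $j$ in the kernel tree. The same object, with matrix kernels, is studied by Cuchiero, Hager, Pachschw\"oll and Pelizzari \cite{CHPP}. Both papers prove a shuffle identity and deduce universal approximation by linear functionals. The price is that degree $n$ now has $d^n n!$ components. We ask how much of this price is real.

The answer depends on the kernel. Write $k_{ij}=k(r_i,r_j)$. A separable kernel $g(t)h(s)$ satisfies $k_{31}k_{42}=k_{41}k_{32}$, so different trees give the same integral. More generally, a kernel of rank $R$, that is, a sum of $R$ separable kernels, has vanishing minors of order $R+1$. Such kernels include the sums of exponentials used in Markovian approximations \cite{AJE} and state space realizations \cite{HHPT}. Minors do not explain every relation, however. The kernel $t-s$ has rank two and satisfies
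\begin{equation}\label{eq:extra}
(k_{31}-k_{21})\,k_{42}=(k_{41}-k_{21})\,k_{32}.
\end{equation}
Our main result measures the combined effect of all relations.

\begin{thm}\label{thm:main}
Let $k$ be an analytic kernel as in Hypothesis~\ref{hyp}. As functionals of $\bX$, the components of degree $n$ span a space of dimension $d^nc_n(k)$, where $c_n(k)$ does not depend on $d$.
\begin{enumerate}
\item If $k$ has infinite rank, then $c_n(k)=n!$ for all $n$.
\item If $k$ has rank $R<\infty$, then $\mu(k)=\lim_n c_n(k)^{1/n}$ is given by the variational formula \eqref{eq:var}. It is an algebraic number, $c_n(k)\le\mu(k)^n$ for all $n$, and
\begin{equation}\label{eq:bounds}
\frac{R^R}{(R-1)^{R-1}}\ \le\ \mu(k)\ \le\ \frac{(R+1)^{R+1}}{R^{R-1}},
\end{equation}
with $0^0=1$. Both bounds are attained for every $R$.
\end{enumerate}
\end{thm}

The paper establishes the following points.
\begin{itemize}
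\item \emph{Linear relations} (Section~\ref{sec:rel}). In infinite rank, which includes the rough volatility kernels, every polynomial relation follows from the shuffle identity. In rank $R$ we give a spanning family of trees, which is a basis when the factors of the kernel satisfy no relation.
\item \emph{The growth rate} (Section~\ref{sec:growth}). We prove the variational formula for every kernel of finite rank. This is the main step.
\item \emph{Algebraicity, sharp bounds and nonlinear relations} (Section~\ref{sec:cons}). We complete Theorem~\ref{thm:main} and show that the number of algebraically independent components also grows at the rate $d\,\mu(k)$.
\item \emph{Sums of exponentials} (Section~\ref{sec:special}). For $R$ exponentials, $\mu(k)$ is asymptotic to $eR$ if the rates are $0,\lambda,\dots,(R-1)\lambda$, and to $eR^2$ if they are rationally independent.
\item \emph{Reduction to a classical signature} (Section~\ref{sec:red}). The reduction of \cite{AFT} for separable kernels extends to finite rank. In infinite rank, no reduction has a truncation level linear in the degree.
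\end{itemize}

To our knowledge this dimension has not been studied. The closest results concern rank one: the factorization and reduction in \cite[Section~7]{AFT}, and the twisted Rota--Baxter identities of Guo, Gustavson and Li \cite{GGL}. The statement resembles the theorem of Giambruno and Zaicev \cite{GZ} on the codimension growth of algebras with a polynomial identity, where the growth rate is an integer.

Our method borrows from the asymptotic theory of tensors. The upper bound is a weighted count in the manner of Strassen's support functionals \cite{Str}. The lower bound is an entropy, as in the quantum functionals of Christandl, Vrana and Zuiddam \cite{CVZ}. Sakabe, Do\u{g}an and Walter \cite{SDW} recently proved, by a minimax formula, that these two kinds of functionals agree. We need a minimax statement of the same type, and prove it directly by a Kempf--Ness argument \cite{KN}. A difficulty specific to the Volterra setting is that a parent must come later than its children, so most invariant tensors do not correspond to kernel trees. Proposition~\ref{prop:entropy} shows that this restriction costs nothing on the exponential scale. We treat scalar kernels only, and we do not determine the subexponential factor in $c_n(k)$.

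\section{Preliminaries}

We first turn the question into one about functions on a simplex, and then discuss the rank of a kernel.

\subsection{Kernel trees and tree functions}
Fix $0<T\le\tau$. Paths $\bX:[0,T]\to\RR^d$ are Lipschitz. The following assumption is in force throughout.

\begin{hyp}\label{hyp}
The kernel $k$ is complex-valued and real-analytic near $\{(t,s):0<s<t\le\tau\}$. Moreover $\sup_t\int_0^t|k(t,s)|\,ds<\infty$ and $k(\tau,\cdot)\not\equiv0$.
\end{hyp}

Singularities on the diagonal are allowed. The last condition only excludes kernels for which all the integrals \eqref{eq:sig} vanish. Linear algebra is over $\CC$, which does not change any dimension when $k$ is real.

\begin{defn}[Tree function]
A \emph{parent map} of degree $n$ is a map $\sigma:\{1,\dots,n\}\to\{2,\dots,n+1\}$ with $\sigma(j)>j$. Its \emph{tree function} is
\[
\Phi_\sigma(r)=\prod_{j=1}^n k(r_{\sigma(j)},r_j),\qquad r\in\Delta^n:=\{0<r_1<\dots<r_n<T\},\quad r_{n+1}=\tau.
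\]
We call $n+1$ the root. We write $W_n$ for the span of the $n!$ tree functions, and set $c_n=c_n(k)=\dim W_n$.
\end{defn}

The pairs $(\sigma,w)$ are the compatible Volterra trees of \cite{AFT} whose differential tree is a ladder.

\begin{lem}\label{lem:test}
For finitely many words $w$, let $F_w$ be continuous on $\Delta^{|w|}$ and integrable on $\Delta^{|w|}\cap[\varepsilon,T-\varepsilon]^{|w|}$ for all $\varepsilon>0$. Suppose that
\[
\sum_w\int_{\Delta^{|w|}}F_w(r)\prod_j d\bX^{w_j}_{r_j}=0
\]
for every smooth path whose derivative has compact support in $(0,T)$. Then every $F_w$ vanishes.
\end{lem}

\begin{proof}
Fix $w$ of length $n$. Take $\dot\bX=\sum_j\varepsilon_j\varphi_je_{w_j}$, where $\varphi_1,\dots,\varphi_n$ are bump functions with disjoint supports in increasing order. The coefficient of $\varepsilon_1\cdots\varepsilon_n$ in the sum is $\int F_w(r)\prod_j\varphi_j(r_j)\,dr$. Now concentrate the bumps at a point of $\Delta^n$.
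\end{proof}

Hence there are no linear relations between different degrees, and the components of degree $n$ span a copy of $W_n\otimes(\CC^d)^{\otimes n}$. This is the first assertion of Theorem~\ref{thm:main}.

\begin{rem}
The generalized Volterra signature of \cite{AFT} allows branched differential trees and forests. Splitting the domain of integration into simplices writes each of its components as a sum of components \eqref{eq:sig}. It therefore spans the same space, and our dimension counts apply to it as well.
\end{rem}

Placing one kernel tree after another and identifying their roots gives
\begin{equation}\label{eq:concat}
W_n\otimes W_m\subset W_{n+m}.
\end{equation}
Here we use that an analytic function on $\Delta^n$ is determined by its restriction to any nonempty open subset. Thus $c_{n+m}\ge c_nc_m$ and $c_1=1$. By Fekete's lemma,
\[
\mu(k):=\lim_{n\to\infty}c_n^{1/n}=\sup_n c_n^{1/n}\in[1,\infty].
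\]

\subsection{The rank of a kernel}

\begin{defn}[Rank]
The \emph{rank} of $k$ is the supremum of the ranks of the finite matrices $(k(t_i,s_j))$ with $\max_js_j<\min_it_i$.
\end{defn}

These configurations of times form a convex set. By analyticity, a minor that is nonzero somewhere is nonzero on a dense subset. So the rank can be computed on any open rectangle in the domain.

\begin{lem}[Factorization]
If $k$ has rank $R<\infty$, then
\[
k(t,s)=g(t)\cdot h(s)=\sum_{a=1}^Rg_a(t)h_a(s),
\]
with linearly independent analytic functions $g_a$ on $(0,\tau]$ and $h_a$ on $(0,\tau)$. All such factorizations are of the form $(M^{\top}g,M^{-1}h)$ with $M\in\GL_R(\CC)$.
\end{lem}

\begin{proof}
For $0<u<\tau$, let $G_u$ be the span of the functions $k(\cdot,s)$, $s<u$, on $(u,\tau]$. It has dimension $R$. For $u<u'$, the restriction map $G_u\to G_{u'}$ is injective, hence bijective. So the elements of $G_{\tau/2}$ continue analytically to $(0,\tau]$. The same holds in the other variable. On $(\tau/2,\tau]\times(0,\tau/2)$ the factorization and its uniqueness are linear algebra, and they extend by analyticity.
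\end{proof}

\begin{example}
The kernel $(t-s)^\alpha$, with $\alpha>-1$ not an integer, has infinite rank. Otherwise its derivatives in $t$, which are nonzero multiples of $(t-s)^{\alpha-j}$, would span a finite-dimensional space of functions of $s$.
\end{example}

\begin{defn}[Evaluation map]
Let $P$ be the span of the \emph{monomials} $\fm=\eta_a\xi^\nu$, with $1\le a\le R$ and $\nu\in\mathbb N_0^R$, in commuting variables $\xi_1,\dots,\xi_R,\eta_1,\dots,\eta_R$. A factorization $(g,h)$ defines a linear map
\[
\ev(\eta_a\xi^\nu)=h_a\,g_1^{\nu_1}\cdots g_R^{\nu_R}
\]
from $P$ to the analytic functions of one variable on $(0,\tau)$. We put $A=\ev P$, and call $k$ \emph{free} if $\ev$ is injective.
\end{defn}

Neither $A$ nor freeness depends on the factorization. A separable kernel is free when $g$ is not constant. The kernel $\sum_ae^{\lambda_at+\lambda'_as}$ is free when its $2R$ rates are linearly independent over $\QQ$.

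A vertex of a kernel tree carries one factor $h$, from the edge to its parent, and one factor $g$ for each child. Therefore
\begin{equation}\label{eq:expand}
\Phi_\sigma=\ev^{\otimes n}\Big(\prod_{j=1}^n\xi^{(\sigma(j))}\cdot\eta^{(j)}\Big),\qquad \xi^{(n+1)}:=g(\tau)\ne0,
\end{equation}
where $\xi^{(j)},\eta^{(j)}$ are the variables of the $j$th factor of $P^{\otimes n}$. In particular $W_n\subset A^{\otimes n}$.

\section{Linear Relations between Kernel Trees}\label{sec:rel}

We begin with two cases in which a basis can be written down.

\begin{prop}[Infinite rank]\label{prop:inf}
If $k$ has infinite rank, then $c_n=n!$ for all $n$.
\end{prop}

\begin{proof}
We use induction, starting from $c_1=1$. Fix $u\in(0,T)$. On $(0,u)$ the function $k(\tau,\cdot)$ is nonzero, and the functions $k(t,\cdot)$, $u<t<T$, span an infinite-dimensional space. Hence the determinant
\[
\det\big(k(r_i,s_j)\big)_{2\le i\le n+1,\ 1\le j\le n},\qquad s_j<r_2<\dots<r_n<T,\quad r_{n+1}=\tau,
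\]
is not identically zero. By analyticity, for a dense set of $(r_2,\dots,r_n)$ the $n$ functions $k(r_i,\cdot)$ are independent on $(0,r_2)$.

Sort a relation $\sum_\sigma a_\sigma\Phi_\sigma=0$ by the value of $\sigma(1)$. It becomes
\[
\sum_{i=2}^{n+1}k(r_i,r_1)F_i(r_2,\dots,r_n)=0,
\]
so every $F_i$ vanishes. Each $F_i$ is a combination of distinct tree functions of degree $n-1$, with coefficients $a_\sigma$, $\sigma(1)=i$. These are zero by induction.
\end{proof}

The shuffle identity of \cite{AFT,CHPP} turns any polynomial in the components into a linear combination of them. In infinite rank it therefore implies every polynomial relation.

\begin{prop}[Finite rank]\label{prop:basis}
Let $k$ have rank $R$. Then $W_n$ is spanned by those $\Phi_\sigma$ for which $\sigma(1),\dots,\sigma(n)$ has no strictly decreasing subsequence of length $R+1$. If $k$ is free, they form a basis.
\end{prop}

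\begin{proof}
Suppose that $j_0<\dots<j_R$ and $\sigma(j_0)>\dots>\sigma(j_R)$. All these parents exceed $j_R$, so every permutation of them among $j_0,\dots,j_R$ gives a parent map. The alternating sum of the resulting tree functions is a multiple of a minor of order $R+1$, and vanishes. This expresses $\Phi_\sigma$ through lexicographically smaller parent maps, and the first claim follows by induction.

Let $k$ be free and $\sum a_\sigma\Phi_\sigma=0$. By \eqref{eq:expand}, the polynomial $\sum a_\sigma\prod_j\xi^{(\sigma(j))}\cdot\eta^{(j)}$ vanishes when $\xi^{(n+1)}=g(\tau)$. It is $\GL_R$-invariant, and $\GL_R$ is transitive on nonzero vectors, so it vanishes identically. Thus $\sum a_\sigma\prod_jz_{\sigma(j),j}$ vanishes on all matrices $z$ of rank at most $R$. By \cite{St90}, the minors of order $R+1$ form a Gr\"obner basis of the ideal of these matrices, for a term order that selects their antidiagonals. If the relation is nontrivial, its leading monomial is thus divisible by an antidiagonal. The corresponding $\sigma$ has a strictly decreasing subsequence of length $R+1$.
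\end{proof}

\begin{example}
For a separable kernel with nonconstant $g$, the basis consists of the nondecreasing parent maps, and $c_n=\frac1{n+1}\binom{2n}n$. For general $R$, the substitution $i\mapsto n+1-\sigma(n+1-i)$ identifies the spanning family with the inversion sequences that avoid a decreasing pattern; see \cite{CMSW} for $R=2$. In rank two this family omits no tree before degree five. Multiplying \eqref{eq:extra} by $k_{43}$ gives a relation in degree three, so freeness cannot be dropped.
\end{example}

\section{The Growth Rate for Kernels of Finite Rank}\label{sec:growth}

In this section and the next, $k$ has rank $R<\infty$.

\begin{defn}[Weighted dimension]
For $x\in(0,\infty)^R$, the \emph{weight} of $\fm=\eta_a\xi^\nu$ is $x(\fm)=x^\nu/x_a$. A set $\cM$ of monomials is \emph{independent} for $(g,h)$ if the family $(\ev\fm)_{\fm\in\cM}$ is linearly independent. We set
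\[
Z_{g,h}(x)=\sup\Big\{\sum_{\fm\in\cM}x(\fm):\ \cM\text{ finite and independent for }(g,h)\Big\}.
\]
\end{defn}

This quantity involves only functions of one variable, and no trees.

\begin{thm}[Variational formula]\label{thm:var}
We have
\begin{equation}\label{eq:var}
\mu(k)=\min_{(g,h)}\ \min_{x\in(0,1]^R}Z_{g,h}(x),
\end{equation}
where $(g,h)$ runs over the factorizations of $k$. The minimum is attained.
\end{thm}

\subsection{The upper bound}
Fix $(g,h)$ and $x$. If some $x_a>1$, the singletons $\{\eta_a\xi_a^j\}$ show that $Z_{g,h}(x)=\infty$. So let $x\in(0,1]^R$. For $y>0$ put
\[
A_y=\operatorname{span}\{\ev\fm:x(\fm)\ge y\}.
\]
An independent set $\cB$ of monomials is \emph{adapted} if its elements of weight at least $y$ give a basis of $A_y$ for every $y$. Only finitely many distinct weights exceed any $y>0$. An adapted set therefore exists: go through the weights in decreasing order and extend the basis at each step.

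An independent set has at most $\dim A_y$ elements of weight at least $y$, with equality for an adapted set. Integrating in $y$ gives, for every adapted $\cB$,
\begin{equation}\label{eq:Z}
Z_{g,h}(x)=\sum_{\fm\in\cB}x(\fm)=\int_0^\infty\dim A_y\,dy.
\end{equation}

\begin{prop}\label{prop:upper}
For all $n$, $(g,h)$ and $x$, we have $c_n\le Z_{g,h}(x)^n$. In particular $\mu(k)<\infty$.
\end{prop}

\begin{proof}
We may assume $x\in(0,1]^R$. Expand the product in \eqref{eq:expand} into tensors $\fm_1\otimes\dots\otimes\fm_n$ of monomials. An edge between two non-root vertices contributes $x_ax_a^{-1}=1$ to $\prod_jx(\fm_j)$. An edge to the root contributes $x_a^{-1}\ge1$. So $\prod_jx(\fm_j)\ge1$. Rewriting each $\ev\fm_j$ in an adapted set $\cB$ does not decrease weights. Hence
\[
c_n\le\#\Big\{(\fm_j)\in\cB^n:\prod_jx(\fm_j)\ge1\Big\}\le\Big(\sum_{\fm\in\cB}x(\fm)\Big)^n.
\]
The last sum is finite when all $x_a<1$.
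\end{proof}

\subsection{Balanced states and the lower bound}
Let $P_D\subset P$ be spanned by the monomials with $|\nu|\le D$. We make the monomials orthogonal, with $\|\eta_a\xi^\nu\|^2=\nu!$. The group $\GL_R(\CC)$ acts on $P_D$ by
\[
(\pi(M)p)(\xi,\eta)=p(M^\top\xi,M^{-1}\eta).
\]
Thus $\ev\circ\,\pi(M)$ is the evaluation map of the factorization $(M^\top g,M^{-1}h)$. The derivative of the action is
\[
d\pi(H)=\sum_{a,b}H_{ab}(E_{ab}-F_{ab}),\qquad E_{ab}=\xi_a\partial_{\xi_b},\quad F_{ab}=\eta_b\partial_{\eta_a}.
\]
We have $E_{ab}^*=E_{ba}$, $F_{ab}^*=F_{ba}$ and $\pi(M)^*=\pi(M^*)$.

\begin{defn}[Balanced state]
A \emph{balanced state} for $(g,h)$ is a positive semidefinite operator $\rho$ on some $P_D$ such that $\tr\rho=1$, $\rho$ vanishes on $P_D\cap\ker\ev$, and
\[
\tr(\rho E_{ab})=\tr(\rho F_{ab})\qquad\text{for all }a,b.
\]
Its entropy is $S(\rho)=-\tr(\rho\log\rho)$.
\end{defn}

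We shall show that a balanced state yields about $e^{nS(\rho)}$ independent tree functions. The first step allows some edges to be left open. An \emph{$m$-open diagram} is an element of $P^{\otimes n}$ that is a product of pairings $\xi^{(i)}\cdot\eta^{(j)}$ with $i>j$, of single variables $\eta^{(j)}_a$, and of at most $m$ single variables $\xi^{(i)}_a$. Since it lies in $P^{\otimes n}$, each $\eta^{(j)}$ occurs in exactly one factor.

\begin{lem}[Closing open edges]\label{lem:close}
The images of the $m$-open diagrams under $\ev^{\otimes n}$ span a space of dimension at most $c_{n+R(m+1)}$.
\end{lem}

\begin{proof}
Fix $0<u<v<T$. In $(0,u)$ choose $m$ disjoint groups of $R$ times, such that the vectors $h(s)$ from each group form a basis of $\CC^R$. In $(v,T)$ choose $R$ times at which the vectors $g(t)$ form a basis. By analyticity we can avoid the zeros of $k(\tau,\cdot)$.

In the elements of $W_{n+R(m+1)}$, freeze the first $Rm$ and the last $R$ variables at these times. This gives a space $W'$ of functions of $u<r_1<\dots<r_n<v$, with $\dim W'\le c_{n+R(m+1)}$.

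Now evaluate a diagram. A pairing becomes $k(r_i,r_j)$, which makes $i$ the parent of $j$. A single $\eta^{(j)}_a$ becomes $h_a(r_j)$, a combination of the functions $k(t,r_j)$ with $t$ a late frozen time. A single $\xi^{(i)}_a$ becomes $g_a(r_i)$, a combination of the functions $k(r_i,s)$ with $s$ in any one early group. We use a different group for each such factor. In every term of the expansion, each free vertex has exactly one parent and each frozen vertex has at most one. Attaching the remaining frozen vertices to the root multiplies the term by a nonzero constant. So the evaluated diagram, restricted to $u<r_1<\dots<r_n<v$, lies in $W'$. This restriction is injective on $A^{\otimes n}$.
\end{proof}

We recall three classical facts about rational representations of $\GL_R(\CC)$; see \cite{GW}. Let $V=\CC^R$, and let $V_\lambda$ be irreducible with highest weight $\lambda_1\ge\dots\ge\lambda_R$.
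\begin{enumerate}
\item[(a)] If the matrix units act by $J_{ab}$, the Casimir operator $\sum_{a,b}J_{ba}J_{ab}$ acts on $V_\lambda$ by the scalar $\sum_a\lambda_a^2+\sum_{a<b}(\lambda_a-\lambda_b)$, which is at least $\sum_a\lambda_a^2$.
\item[(b)] $V_\lambda$ is a direct summand of $V^{\otimes p}\otimes V^{*\otimes q}$, where $p$ and $-q$ are the sums of the positive and of the negative entries of $\lambda$.
\item[(c)] (First fundamental theorem.) Equivariant maps between tensor products of copies of $V$ and $V^*$ are spanned by complete matchings. In a matching, each copy of $V$ in the target is either identified with its own copy of $V$ in the source, or joined to a copy of $V^*$ in the target by the invariant tensor.
\end{enumerate}

\begin{prop}[Entropy bound]\label{prop:entropy}
If $\rho$ is a balanced state for some factorization of $k$, then $\mu(k)\ge e^{S(\rho)}$.
\end{prop}

\begin{proof}
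Fix $L\ge2$ and $\varepsilon>0$, and let $n=LN$ with $N$ large. Divide $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_L$ of size $N$. Let $G=\GL_R(\CC)^{L-1}$ act on $P_D^{\otimes n}$ as follows: its $l$th factor acts as in $\pi$, but only on the variables $\eta^{(j)}$ with $j\in I_l$ and $\xi^{(i)}$ with $i\in I_{l+1}$. The shift by one block will force parents to come after their children.

\emph{Step 1: the state is concentrated on small highest weights.} The matrix units of the $l$th factor act by
\[
J^l_{ab}=\sum_{i\in I_{l+1}}\big(E^{(i)}_{ab}-\theta_{ab}\big)-\sum_{j\in I_l}\big(F^{(j)}_{ab}-\theta_{ab}\big),\qquad \theta_{ab}=\tr(\rho E_{ab})=\tr(\rho F_{ab}).
\]
The $2N$ summands act on different tensor factors and have mean zero under $\rho^{\otimes n}$, so their cross terms have mean zero. Hence $\Omega=\sum_{l,a,b}(J^l_{ab})^*J^l_{ab}$ satisfies $\tr(\rho^{\otimes n}\Omega)\le Cn$, where $C>0$ depends only on $\rho$. Let $\Pi$ be the spectral projection of $\Omega$ for $[0,2Cn]$. By Markov's inequality, $\tr(\rho^{\otimes n}\Pi)\ge\frac12$.

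\emph{Step 2: the range of $\Pi$ has a large image.} This is the typical subspace argument of \cite{Sch}. Let $\kappa=\dim\ev^{\otimes n}(\ran\Pi)$. Since $\rho^{\otimes n}$ vanishes on the kernel of $\ev^{\otimes n}$, the operator $\Pi\rho^{\otimes n}\Pi$ has rank at most $\kappa$. By the min-max principle, its trace is at most the sum of the $\kappa$ largest eigenvalues of $\rho^{\otimes n}$. By the law of large numbers, the eigenvalues exceeding $e^{-n(S(\rho)-\varepsilon)}$ have sum at most $\frac14$ for large $n$. Therefore
\begin{equation}\label{eq:typ}
\kappa\ge\tfrac14e^{n(S(\rho)-\varepsilon)}.
\end{equation}

\emph{Step 3: the range of $\Pi$ consists of diagrams with few open edges.} The operator $\Omega$ is the sum of the Casimir operators of the factors of $G$. So $\ran\Pi$ is a sum of irreducible $G$-modules. Let $U$ be one of them, and write $V_l$ for the standard representation of the $l$th factor. By (a), (b) and the Cauchy--Schwarz inequality, $U$ is the image of an equivariant map
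\[
\bigotimes_{l=1}^{L-1}V_l^{\otimes p_l}\otimes V_l^{*\otimes q_l}\longrightarrow P_D^{\otimes n},\qquad p_l\le\sqrt{2CRn}.
\]
The variables $\xi^{(i)}$, for $i\in I_{l+1}$, span a copy of $V_l$. The variables $\eta^{(j)}$, for $j\in I_l$, span a copy of $V_l^*$. The group acts trivially on the $\xi$-variables of $I_1$ and the $\eta$-variables of $I_L$. Each multihomogeneous component of $P_D^{\otimes n}$ is a direct summand of a tensor product of such spaces, and the projection onto it is multiplication of polynomials.

Apply (c) to each factor of $G$ and each component. Under multiplication, an invariant tensor becomes $\xi^{(i)}\cdot\eta^{(j)}$ with $i\in I_{l+1}$ and $j\in I_l$, so that $i>j$. At most $p_l$ of the $\xi$-factors of $I_{l+1}$ remain unpaired, and $I_1$ has at most $DN$ $\xi$-factors. Hence $U$, and so all of $\ran\Pi$, lies in the span of the $m$-open diagrams, where
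\[
m=DN+\big\lfloor L\sqrt{2CRn}\big\rfloor.
\]

\emph{Step 4: conclusion.} Lemma~\ref{lem:close} gives $c_{n+R(m+1)}\ge\kappa$, and $n+R(m+1)=(L+RD)N+O(\sqrt N)$. Letting $N\to\infty$ in \eqref{eq:typ}, we obtain
\[
\log\mu(k)\ge\frac{L}{L+RD}\,\big(S(\rho)-\varepsilon\big).
\]
Finally let $L\to\infty$ and $\varepsilon\to0$.
\end{proof}

\subsection{Matching the two bounds}
It remains to construct balanced states whose entropy reaches the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Fix a factorization and $D\ge2$, and regard $\ev$ as a surjection from $P_D$ onto $\ev P_D$. Give $\ev P_D$ an inner product for which $\|\ev\|\le1$. For $\beta\ge1$ and a positive definite $R\times R$ matrix $Q$, set
\[
\Psi_\beta(Q)=\tr\Big[\big(\ev\,\pi(Q)\,\ev^*\big)^{1/\beta}\Big].
\]
The operator in parentheses is positive definite, so $\Psi_\beta$ is smooth.

\emph{Step 1: comparison with weights.} Write $Q=O\operatorname{diag}(x_1^\beta,\dots,x_R^\beta)O^*$ with $O$ unitary, and put $\ev_O=\ev\circ\,\pi(O)$. Then
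\[
\ev\,\pi(Q)\,\ev^*=\sum_{\fm\in P_D}x(\fm)^\beta\,v_\fm v_\fm^*,\qquad v_\fm=\frac{\ev_O\fm}{\|\fm\|},
\]
where the sum is over monomials. Suppose that the Gram matrix $\Gamma$ of $(v_\fm)_{\fm\in\cM}$ satisfies $\Gamma\ge\delta I$ with $\delta>0$. Let $Y=\operatorname{diag}(x(\fm)^\beta)_{\fm\in\cM}$. The partial sum over $\cM$ has the same nonzero eigenvalues as $Y^{1/2}\Gamma Y^{1/2}\ge\delta Y$. Monotonicity of eigenvalues gives
\begin{equation}\label{eq:comp}
\Psi_\beta(Q)\ge\delta^{1/\beta}\sum_{\fm\in\cM}x(\fm).
\end{equation}

The monomials $\eta_a$ and $\eta_a\xi_a^2$ have weights $1/x_a$ and $x_a$. Their images under $\ev_O$ are products of nonzero analytic functions, and so are nonzero. By compactness of the unitary group, there is $\delta_0\in(0,1]$ with
\[
\Psi_\beta(Q)\ge\delta_0\max_a\max(x_a,1/x_a)\qquad\text{for all }Q\text{ and }\beta\ge1.
\]
Also $\Psi_\beta(I)\le\dim P_D$. So $\Psi_\beta$ has a minimizer $Q_\beta$, and its parameters $(O_\beta,x_\beta)$ stay in a compact set independent of $\beta$.

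\emph{Step 2: a minimizer gives a balanced state.} Let $Q=Q_\beta$. The map $\ev'=\ev\circ\,\pi(Q^{1/2})$ is the evaluation map of another factorization. Put
\[
B=(\ev')^*\ev',\qquad \rho=B^{1/\beta}/\Psi_\beta(Q).
\]
Then $\rho$ is positive semidefinite, has trace one, and vanishes on $\ker\ev'$. For Hermitian $H$, minimality gives
\[
0=\beta\,\frac{d}{dt}\Big|_{t=0}\Psi_\beta\big(Q^{1/2}e^{tH}Q^{1/2}\big)
=\tr\Big[\big(\ev'(\ev')^*\big)^{1/\beta-1}\ev'\,d\pi(H)\,(\ev')^*\Big]
=\tr\big[B^{1/\beta}d\pi(H)\big].
\]
By complex linearity this holds for all $H$. Thus $\rho$ is balanced for the new factorization.

\emph{Step 3: its entropy.} Let $b_i$ be the nonzero eigenvalues of $B$, with orthonormal eigenvectors $u_i$. Let $p_i=b_i^{1/\beta}/\Psi_\beta(Q)$. Since $\|\ev\|\le1$, we have $B\le\pi(Q)$. Apply operator monotonicity of the logarithm to $B+\varepsilon I\le\pi(Q)+\varepsilon I$ and let $\varepsilon\to0$. This gives $\log b_i\le\langle u_i,\log\pi(Q)\,u_i\rangle$. As $\log\pi(Q)=d\pi(\log Q)$ and $\rho$ is balanced,
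\[
\sum_ip_i\log b_i\le\tr\big[\rho\,d\pi(\log Q)\big]=0.
\]
Hence $S(\rho)=\log\Psi_\beta(Q)-\beta^{-1}\sum_ip_i\log b_i\ge\log\Psi_\beta(Q)$. Proposition~\ref{prop:entropy} yields
\begin{equation}\label{eq:muPsi}
\mu(k)\ge\Psi_\beta(Q_\beta)\qquad\text{for all }\beta\ge1.
\end{equation}

\emph{Step 4: passing to the limit.} Let $(O^D,x^D)$ be a limit point of $(O_\beta,x_\beta)$ as $\beta\to\infty$. If $\cM\subset P_D$ is independent for $\ev_{O^D}$, its Gram matrices are bounded below by a fixed $\delta>0$ for all $O$ near $O^D$. By \eqref{eq:comp} and \eqref{eq:muPsi},
\[
\mu(k)\ge\sum_{\fm\in\cM}x^D(\fm).
\]
The singletons of Step~1 show that $x^D\in[1/\mu(k),\mu(k)]^R$. Let $(O,x)$ be a limit point of $(O^D,x^D)$ as $D\to\infty$, and let $(g,h)$ be the factorization with evaluation map $\ev_O$. A finite set that is independent for $\ev_O$ remains so for nearby unitary matrices. Therefore $\mu(k)\ge Z_{g,h}(x)$. This value is finite, so $x\in(0,1]^R$. Proposition~\ref{prop:upper} gives the reverse inequality for every factorization and every $x$.
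\end{proof}

\section{Sharp Bounds, Algebraicity and Algebraic Independence}\label{sec:cons}

The first two results of this section complete the proof of Theorem~\ref{thm:main}.

\begin{thm}[Sharp bounds]
The inequalities \eqref{eq:bounds} hold. The upper bound is attained exactly when $k$ is free. The lower bound is attained by $k(t,s)=(t-s)^{R-1}$.
\end{thm}

\begin{proof}
The sum of the weights of all monomials is $(\sum_ax_a^{-1})\prod_a(1-x_a)^{-1}$. It is symmetric, and convex in $\log x$, so it is minimized at a point $(q,\dots,q)$. There it equals $Rq^{-1}(1-q)^{-R}$, whose minimum is $(R+1)^{R+1}/R^{R-1}$, at $q=1/(R+1)$. If $k$ is free, this sum is $Z_{g,h}(x)$ for every factorization. Otherwise an adapted set omits a monomial, and $Z_{g,h}(q,\dots,q)$ is strictly smaller by \eqref{eq:Z}.

For the lower bound put $m=R-1$. The case $m=0$ is trivial, so let $m\ge1$. Take any factorization and any $x\in(0,1]^R$. Index them by $0,\dots,m$, so that $x_0\ge\dots\ge x_m$. Choose $b\in\{1,\dots,m\}$ maximizing $x_b^{1/b}$, and call the maximum $q$. Then $x_b=q^b$, and $x_i\le q^i$ for all $i$.

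The Wronskian of independent analytic functions is not identically zero. So there is $t_0\in(0,\tau)$ at which the Wronskians of $(g_0,\dots,g_b)$ and of all the families $(h_{m-a},\dots,h_m)$ are nonzero. We can then find
\[
\gamma\in\operatorname{span}(g_0,\dots,g_b),\qquad \chi_a\in\operatorname{span}(h_{m-a},\dots,h_m),
\]
vanishing at $t_0$ to order exactly $b$ and exactly $a$, respectively. Write an integer $i\ge0$ as $i=jb+a$ with $0\le a<b$. The function $\chi_a\gamma^j$ vanishes to order exactly $i$. It is a combination of evaluated monomials of weight at least
\[
x_b^j/x_{m-a}\ge q^{jb-(m-a)}=q^{i-m}.
\]
Functions with distinct orders of vanishing are independent, so $\dim A_y\ge\#\{i\ge0:q^{i-m}\ge y\}$. By \eqref{eq:Z},
\[
Z_{g,h}(x)\ge\sum_{i\ge0}q^{i-m}\ge\min_{0<q<1}\frac{q^{-m}}{1-q}=\frac{(m+1)^{m+1}}{m^m}.
\]
Theorem~\ref{thm:var} now gives the lower bound.

For $(t-s)^m$, take $g_a=t^a$, $h_a=\binom ma(-s)^{m-a}$ and $x_a=q^a$. Each monomial evaluates to a multiple of some $t^i$, and then has weight $q^{i-m}$. So $Z_{g,h}(x)=q^{-m}/(1-q)$, and equality holds.
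\end{proof}

In particular $\mu(k)=1$ if $k$ does not depend on $t$, and $\mu(k)\ge4$ otherwise.

\begin{thm}[Algebraicity]
The number $\mu(k)$ is algebraic.
\end{thm}

\begin{proof}
Fix a factorization attaining the minimum in \eqref{eq:var}. The kernel of $\ev$ is a $\CC[\xi]$-submodule of $P$. The ideal $\mathcal I$ that it generates in $\CC[\xi,\eta]$ is homogeneous in $\eta$, and $\mathcal I\cap P=\ker\ev$. An ideal has only finitely many initial ideals as the term order varies \cite[Theorem~1.2]{St96}. For each of them, the standard monomials lying in $P$ give a basis of $A$. Call these sets $\cB_1,\dots,\cB_p$.

Given $x\in(0,1]^R$, assign the cost $-\log x_a$ to $\xi_a$ and the cost $C+\log x_a$ to $\eta_a$, with $C$ so large that all costs are nonnegative. Refine the total cost to a term order. The normal form of a monomial of $P$ then involves only monomials of $P$ of no greater cost, that is, of no smaller weight. So the corresponding $\cB_i$ is adapted. Since all the $\cB_i$ are independent, \eqref{eq:Z} gives
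\[
Z_{g,h}(x)=\max_{1\le i\le p}\ \sum_{\fm\in\cB_i}x(\fm).
\]
For large $K$, membership of $\eta_a\xi^\nu$ in $\cB_i$ depends only on $a$ and the numbers $\min(\nu_b,K)$. Each sum is therefore a finite sum of terms $x(\fm)\prod_{b\in J}(1-x_b)^{-1}$ with $J\subset\{1,\dots,R\}$, read as $+\infty$ when a denominator vanishes. By the Tarski--Seidenberg theorem, the finite values of $Z_{g,h}$ form a semialgebraic subset of $\RR$ defined over $\QQ$. Its minimum is algebraic.
\end{proof}

The classical log-signature removes all polynomial redundancy from the signature, but keeps the growth rate $d$. The same happens here.

\begin{thm}[Algebraic independence]
Let $t_N$ be the largest number of algebraically independent components of degree at most $N$. Then $t_N^{1/N}\to d\,\mu(k)$.
\end{thm}

\begin{proof}
We have $1\le t_N\le N(d\mu(k))^N$, so we may assume $d\mu(k)>1$. Choose the factorization with $g(\tau)=(1,0,\dots,0)$, so that $h_1=k(\tau,\cdot)$. Take an ordered basis of $A$ that begins with $h_1<\dots<h_R$. Our letters are the pairs $(f,i)$, with $f$ in this basis and $1\le i\le d$, ordered lexicographically. The least letter is $z=(h_1,1)$.

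On the paths of Lemma~\ref{lem:test}, a word defines the iterated integral of the forms $f\,d\bX^i$. These integrals are linearly independent by that lemma, and they multiply by the classical shuffle product. We may therefore work in the shuffle algebra.

Let $\cL_n$ be the set of lexicographically largest words of the nonzero elements of $W_n\otimes(\CC^d)^{\otimes n}$. Then $|\cL_n|=d^nc_n$ and $z\in\cL_1$. Also $\cL_n\cL_m\subset\cL_{n+m}$ by \eqref{eq:concat}.

Some $v\in\cL_1\cup\cL_2$ does not end in $z$. If $d\ge2$, take $v=(h_1,2)$. If $d=1$, take the largest word of
\[
k(r_2,r_1)k(\tau,r_2)=\sum_ah_a(r_1)\,(g_ah_1)(r_2).
\]
It ends in $z$ only if $g_R$ is constant. Given the value of $g(\tau)$, this forces $R=1$ and $\mu(k)=1$, which we excluded.

For $u_1,\dots,u_m\in\cL_n\setminus\{z^n\}$, consider the word $z^{2n}u_1\cdots u_mv$. Its first run of $z$ is strictly the longest, and it does not end in $z$. So it is a Lyndon word. The largest word in a shuffle product of Lyndon words is their nonincreasing concatenation \cite[Theorem~6.1]{Reu}. By uniqueness of the Lyndon factorization, homogeneous elements whose largest words are distinct Lyndon words are thus algebraically independent. Hence $t_N\ge(d^nc_n-1)^m$ whenever $(m+2)n+2\le N$. Let $N\to\infty$, and then $n\to\infty$.
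\end{proof}

\section{Special Cases: Sums of Exponentials}\label{sec:special}

For exponential sums, the minimum over factorizations in \eqref{eq:var} can be removed.

\begin{thm}\label{thm:exp}
Let $k(t,s)=\sum_{a=1}^R\alpha_ae^{-\lambda_a(t-s)}$, with distinct rates $\lambda_a\in\CC$ and nonzero amplitudes $\alpha_a\in\CC$. Then
\begin{equation}\label{eq:exp}
\mu(k)=\min_{x\in(0,1]^R}\ \sum_\omega\max\big\{x^\nu/x_a:\ \nu\cdot\lambda-\lambda_a=\omega\big\},
\end{equation}
where $\omega$ runs over the distinct numbers $\nu\cdot\lambda-\lambda_a$, $\nu\in\mathbb N_0^R$, $1\le a\le R$. In particular, $\mu(k)$ depends only on the rational linear relations among the rates.
\end{thm}

\begin{proof}
Take $g_a=e^{-\lambda_at}$ and $h_a=\alpha_ae^{\lambda_as}$. The monomial $\eta_a\xi^\nu$ evaluates to a nonzero multiple of $e^{-\omega t}$ with $\omega=\nu\cdot\lambda-\lambda_a$. So the sum in \eqref{eq:exp} is $Z_{g,h}(x)$, and we must show that this factorization is optimal.

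Repeat the proof of Theorem~\ref{thm:var} with two changes. Choose the inner product on $\ev P_D$ so that distinct exponentials are orthogonal, and minimize $\Psi_\beta$ over diagonal $Q$ only, taking $O=I$. Step~2 then gives $\tr[\rho\,d\pi(H)]=0$ for diagonal $H$.

The monomial $\eta_a\xi^\nu$ is an eigenvector of $\Lambda=d\pi(\operatorname{diag}\lambda)$ with eigenvalue $\omega$. Different eigenspaces have orthogonal images under $\ev'$. So $B$, and hence $\rho$, commutes with $\Lambda$. For $a\ne b$ this gives
\[
0=\tr\big(\rho\,[\Lambda,E_{ab}-F_{ab}]\big)=(\lambda_a-\lambda_b)\tr\big(\rho\,(E_{ab}-F_{ab})\big).
\]
Thus $\rho$ is again balanced. Steps~3 and~4 are unchanged, and end with $O=I$.
\end{proof}

\begin{example}[Equally spaced rates]
Let $\lambda_a=a\lambda$ for $a=0,\dots,R-1$, with $\lambda\ne0$. For $x_a=q^a$, the sum in \eqref{eq:exp} is $q^{1-R}/(1-q)$. So $\mu(k)=R^R/(R-1)^{R-1}$, the least value possible in rank $R$.
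\end{example}

\begin{example}[Rationally independent rates]
Here $\omega$ determines $\nu-e_a$. This vector has either no negative entry, or exactly one, equal to $-1$. The sum in \eqref{eq:exp} is
\[
\Big(1+\sum_a\frac{1-x_a}{x_a}\Big)\prod_a\frac1{1-x_a}.
\]
By symmetry and convexity in $\log x$, we may take all $x_a=1/(1+y)$. The sum becomes $(1+Ry)(1+1/y)^R$, which is least when $y^2=(R-1)y+1$. Hence
\[
\mu(k)=\frac{(1+y)^{R+1}}{y^{R-1}},\qquad y=\frac{R-1+\sqrt{(R-1)^2+4}}2.
\]
For $R=2$ this is the fifth power of the golden ratio. For $R=3$ it is $12+8\sqrt2$.
\end{example}

\begin{example}[An undamped oscillation]
For $\cos(t-s)$ the rates are $\pm i$, and we may again take $x_1=x_2=q$. The largest weight is $q^{-1}$ for $\omega=\pm i$, is $1$ for $\omega=0$, and is $q^{j-2}$ for $\omega=\pm ji$ with $j\ge2$. So
\[
\mu(k)=\min_{0<q<1}\Big(\frac2q+1+\frac2{1-q}\Big)=9.
\]
\end{example}

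The table collects some values, with $u=t-s$.
\[
\begin{array}{l|c|c}
\text{kernel}&\text{rank}&\mu(k)\\\hline
1&1&1\\
e^{-u}&1&4\\
u,\quad 1+e^{-u}&2&4\\
u^2&3&27/4\\
\cos u&2&9\\
e^{-u}\cos u,\quad e^{-u}+e^{-\sqrt2u}&2&(11+5\sqrt5)/2\\
\text{free kernels of rank two}&2&27/2\\
u^{H-1/2},\quad 0<H<1,\ H\ne1/2&\infty&\infty
\end{array}
\]

\section{Reduction to the Classical Signature of an Extended Path}\label{sec:red}

For separable kernels, \cite[Section~7]{AFT} recovers the components of degree at most $N$ from the classical signature of a path in $\RR^{d+2}$, truncated at level $3N-1$. Our count shows how far such a statement can be extended.

Let $k$ be real. A \emph{reduction} of dimension $d'\ge2$ and level $\ell(N)$ assigns to every $\bX$ a continuous path $\bar\bX$ of bounded variation in $\RR^{d'}$. Each component of degree at most $N$ must be a fixed linear functional of the classical signature of $\bar\bX$, truncated at level $\ell(N)$. The assignment is otherwise arbitrary, and may depend on $N$.

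\begin{thm}
Every reduction of fixed dimension $d'$ satisfies
\[
\ell(N)\ge(1-o(1))\frac{N\log N}{\log d'}\quad\text{in infinite rank},\qquad
\ell(N)\ge\frac{N\log(d\,\mu(k))}{\log d'}-o(N)\quad\text{in finite rank}.
\]
If $k$ has rank $R$ and a real factorization with $g,h$ of class $C^1$ on $[0,T]$, there is a reduction with $d'=R(d+1)$ and $\ell(N)=2N-1$.
\end{thm}

\begin{proof}
The truncated classical signature has at most $2(d')^{\ell(N)}$ components. So $d^Nc_N\le2(d')^{\ell(N)}$, and the lower bounds follow from Theorem~\ref{thm:main}.

For the construction we adapt the argument of \cite{AFT}. Let $\bar\bX$ have coordinates $g_a$ and $\int_0^\cdot h_a\,d\bX^i$. By \eqref{eq:expand}, a component of degree $n$ is a combination of $n$-fold iterated integrals of the forms $h_a\,d\bX^i$, with additional factors $g_b(r_j)$. There are at most $n-1$ such factors, because vertex $n$ is attached to the root. Write each as $g_b(0)+\int_0^{r_j}dg_b$, and split the domain of integration into simplices. The result is a combination of iterated integrals of $\bar\bX$ of length at most $2n-1$.
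\end{proof}

\end{document}
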